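# THE HYPERBOLIC RELAXATION IS THE BEST SPECTRAL BOUND FOR SPARSE LINEAR REGRESSION, UP TO ONE FEATURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider what the principal components of a data matrix can guarantee about sparse linear regression. Shu's hyperbolic relaxation gives a bound $\eta_k$ on the loss of the best $k$ features, and a polynomial time heuristic meets this bound. We show that for every matrix, every response and every $k$ below the rank, some matrix with the same principal components has loss at least $\eta_{k+1}$. We also show that the worst case number of features needed to match the ridge regression objective equals the ridge degrees of freedom, up to an additive constant. The same threshold holds for computation. Fix full rank spectral data in dimension $m$, of polynomial bit length, and let $m^{\Omega(1)} \le k \le m-2$. Unless $\mathrm{NP} \subseteq \mathrm{P/poly}$, no efficient algorithm improves on $\eta_{k+1}$ by a factor $1-2^{-m}$ on all matrices that nearly match these data, even when $\epsilon k$ features fit exactly. Finally, we determine how well the relaxation describes the eigenvalues of $k$-locally positive semidefinite $n\times n$ matrices. With $r$ negative eigenvalues and $k \ge 32$, it loses a factor of order $\min\{r, \log(en/k)\}$ in $k$.

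## 1. Introduction

In sparse linear regression, or subset selection, we fit a response by least squares using at most $k$ of the available features. The problem is hard to approximate even if extra features are allowed [11, 18]. It is therefore natural to ask what can be guaranteed from quantities that are easy to compute, and above all from principal components analysis (PCA). We will find the best guarantee of this kind, up to a single feature.

For $A \in \mathbb{R}^{m\times n}$ and $b \in \mathbb{R}^m$, let $A_S$ consist of the columns of $A$ indexed by $S \subseteq [n]$, and write

$$\ell(A,b) = \min_x \|Ax-b\|^2, \qquad \ell_k(A,b) = \min_{|S|\le k} \ell(A_S,b).$$

Shu [21] studied the average of $\ell(A_S,b)$ under a determinantal point process of fixed size, also called volume sampling [10]. For $1 \le k \le \operatorname{rank} A$, this is

$$\eta_k(A,b) = \frac{\sum_{|S|=k} \det(A_S^\intercal A_S)\,\ell(A_S,b)}{\sum_{|S|=k} \det(A_S^\intercal A_S)}.$$

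He showed that $\eta_k$ is the value of a relaxation over a hyperbolicity cone, and that the method of conditional expectations finds $k$ features with loss at most $\eta_k$ in polynomial time. He used this to compare sparse regression with PCA when $A$ is close to having rank $k$.

The singular values and left singular vectors of $A$ carry the same information as $AA^\intercal$, and $\eta_k$ depends only on $AA^\intercal$ and $b$. The best upper bound on $\ell_k$ that uses only these data and $n$ is

$$\ell_k^*(A,b) = \sup\{\ell_k(B,b) : B \in \mathbb{R}^{m\times n},\ BB^\intercal = AA^\intercal\} = \sup_{V \text{ orthogonal}} \ell_k(AV,b).$$

Our main result, Theorem 4.1, is that for all $A$, all $b$, and $1 \le k < \operatorname{rank} A$,

$$\eta_{k+1}(A,b) \le \ell_k^*(A,b) \le \eta_k(A,b).$$

Thus, for every spectrum and response, there is a design on which exhaustive search over $k$ features does no better than the average over $k+1$ randomly drawn ones.

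This has a statistical interpretation. If $\sigma_i$ are the singular values of $A$, then the objective value and the degrees of freedom of ridge regression with penalty $t>0$ are

$$\rho(t) = \min_x \left(\|Ax-b\|^2 + t\|x\|^2\right), \qquad d(t) = \sum_i \frac{\sigma_i^2}{\sigma_i^2+t}.$$

Theorem 4.2 shows that any budget of at least $d(t)+1$ features suffices to reach loss $\rho(t)$. For a budget of at most $d(t)-1$ features, there is a design with the same principal components on which the loss is at least $\rho(t)$.

An algorithm sees more than the spectrum, so we might hope to do better when an excellent subset exists. Theorem 5.2 rules this out unless $\mathrm{NP}\subseteq \mathrm{P/poly}$. It applies to every sequence of full rank spectral data of polynomial bit length with $m^{\Omega(1)} \le k \le m-2$. It allows additional columns and exponentially small errors, and it holds even if $\epsilon k$ features fit $b$ exactly. In this sense $\eta_k$ plays the part that the random assignment plays in Håstad's theorems on constraint satisfaction [15].

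These results come from a question about matrices whose $k\times k$ principal submatrices are all positive semidefinite (PSD). Blekherman, Dey, Shu and Sun [7] showed that the eigenvalue vectors of such matrices lie in a hyperbolicity cone $H_k^n$. The containment can be strict, and the set of eigenvalue vectors need not be convex [1, 7, 17]. We prove reverse containments, with a loss in $k$ governed by the number $r$ of negative eigenvalues. For $k\ge 32$ the loss is a factor of order $\min\{r,\log(en/k)\}$, and this order is optimal. Regression is the case $r=1$, where only one is added to $k$.

There are several earlier results in this direction. Volume sampling bounds for column subset selection are known to be tight on particular spectra [9, 10]. The identity between the ridge objective and a determinantal average over sets of *random* size follows from [19], see also [9]. Kernel quadrature is an infinite dimensional form of our problem. There, the spectral upper bounds of [3, 4] and the lower bounds of [16] are separated by constant or logarithmic factors. To our knowledge, no earlier result determines the worst case for every spectrum and response to within a bounded number of features.

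Section 2 recalls the conical formulation of the problem. Section 3 treats the eigenvalue question, Section 4 applies it to regression, and Section 5 proves the hardness result.

## 2. Hyperbolicity Cones and Sparse Regression

### 2.1. Two Cones.

Let $e_j$ be the $j$th elementary symmetric polynomial, with $e_0=1$, and let $\lambda_{-i}$ be the vector $\lambda$ with its $i$th entry deleted. For a symmetric matrix $X$, let $\lambda(X)$ be its vector of eigenvalues. Then $c_j(X) = e_j(\lambda(X))$ is the sum of the $j\times j$ principal minors of $X$. Writing $\|x\|_0$ for the number of nonzero entries of $x$, define

$$S_k^n = \{X \in \operatorname{Sym}(\mathbb{R}^n) : x^\intercal Xx \ge 0 \text{ whenever } \|x\|_0\le k\},$$

$$H_k^n = \{\lambda\in\mathbb{R}^n : e_1(\lambda),\dots,e_k(\lambda)\ge 0\}.$$

Matrices in $S_k^n$ are called *$k$-locally PSD*. For $1\le k\le n$, the set $H_k^n$ is the closed hyperbolicity cone of $e_k$. We will use the following standard facts [13, 20].

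**(H1)** $H_k^n$ is a closed convex cone containing $H_n^n = \mathbb{R}^n_+$, and $e_k$ vanishes on its boundary.

**(H2)** The polynomial $s\mapsto e_k(\lambda+s\vec 1)$ is real rooted, and $\lambda\in H_k^n$ if and only if it has no positive root.

By (H1), increasing an entry of $\lambda$ preserves membership in $H_k^n$. The coefficient of $\lambda_i$ in $e_j(\lambda)$ is $e_{j-1}(\lambda_{-i})$, so letting $\lambda_i\to\infty$ gives a third fact.

**(H3)** If $\lambda\in H_k^n$, then $\lambda_{-i}\in H_{k-1}^{n-1}$.

We say that $\lambda$ is *$k$-realizable* if, in some order, it is the eigenvalue vector of a $k$-locally PSD matrix. Thus $\lambda(X)$ is $k$-realizable exactly when $V^\intercal XV\in S_k^n$ for some orthogonal $V$.

A $k$-realizable vector lies in $H_k^n$, since the relevant principal minors are nonnegative. Increasing entries preserves realizability, because we may add a PSD matrix with the same eigenvectors. Concatenation also preserves realizability, because we may take direct sums.

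### 2.2. The Conical Formulation.

Let $G=A^\intercal A$ and $v=A^\intercal b$, and set

$$X_y = yG-vv^\intercal.$$

For $y\ge0$, this matrix has at most one negative eigenvalue. Replacing $A$ by $AV$ replaces $X_y$ by $V^\intercal X_yV$.

Part (a) of the next lemma is the formulation of [6], and part (b) is due to Shu [21]. We include the proof for completeness.

**Lemma 2.1.** *Let $1\le k\le \operatorname{rank}A$ and $y\ge0$.*

*(a) $X_y\in S_k^n$ if and only if $\ell_k(A,b)\ge\|b\|^2-y$.*

*(b) If $\eta_k(A,b)\ge\|b\|^2-y$, then $\lambda(X_y)\in H_k^n$. The converse holds when $y>0$.*

*Proof.* We have $x^\intercal X_yx = y\|Ax\|^2-\langle b,Ax\rangle^2$. This is nonnegative for all $x$ supported on $S$ exactly when the projection of $b$ onto the span of $A_S$ has squared length at most $y$. That squared length is $\|b\|^2-\ell(A_S,b)$, which gives (a).

For $y>0$ and $|S|=k$, the matrix determinant lemma gives

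$$\det(X_y|_S) = y^{k-1}\det(G|_S)\left(y-\|b\|^2+\ell(A_S,b)\right).$$

Here $X|_S$ is the principal submatrix on $S$, and both sides vanish if $G|_S$ is singular. Summing over $S$,

$$c_k(X_y) = y^{k-1}c_k(G)\,(y-y_0), \qquad y_0=\|b\|^2-\eta_k(A,b)\ge0. \tag{2.1}$$

This gives the converse in (b). For the forward direction, $X_y$ is PSD when $y\ge\|b\|^2$. By (2.1) and (H1), the path $\lambda(X_y)$ avoids the boundary of $H_k^n$ for $y>y_0$. It therefore stays in this closed cone for all $y\ge y_0$. □

If $b\ne0$ and $P$ is the orthogonal projection onto $b^\perp$, then $X_{\|b\|^2}=\|b\|^2A^\intercal PA$. Equation (2.1) then shows that

$$\eta_k(A,b) = \|b\|^2\,\frac{c_k(PAA^\intercal P)}{c_k(AA^\intercal)}. \tag{2.2}$$

In particular, $\eta_k$ depends only on $AA^\intercal$ and $b$.

## 3. Eigenvalues of Locally PSD Matrices

For $1\le k\le n$ and $r\ge1$, let $K(n,k,r)$ be the least $K\in\{k,\dots,n\}$ such that every vector in $H_K^n$ with at most $r$ negative entries is $k$-realizable. The value $K=n$ always has this property. In this section, we will estimate $K(n,k,r)$ from both sides.

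### 3.1. Few Negative Eigenvalues.

For $\lambda\in\mathbb{R}_+^p$ and $\mu>0$, let

$$\operatorname{df}(\lambda,\mu)=\sum_{i=1}^p\frac{\lambda_i}{\lambda_i+\mu}.$$

We will compare both cones with this one number. The first lemma is a form of Darroch's theorem that the mean and the mode of a sum of independent Bernoulli variables differ by less than one [8].

**Lemma 3.1.** *Let $\lambda\in\mathbb{R}^p_+$, $\mu>0$ and $1\le k\le p$. If $(\lambda,-\mu)\in H_{k+1}^{p+1}$, then $\operatorname{df}(\lambda,\mu)\ge k$.*

*Proof.* We have $e_j(\lambda,-\mu)=e_j(\lambda)-\mu e_{j-1}(\lambda)$. The hypothesis therefore gives $e_k(\lambda)\ge\mu^k>0$. By (H3), it also gives $e_k(\lambda_{-i})\ge\mu e_{k-1}(\lambda_{-i})$ for every $i$. Hence

$$e_k(\lambda)=e_k(\lambda_{-i})+\lambda_ie_{k-1}(\lambda_{-i})\ge(\lambda_i+\mu)\,e_{k-1}(\lambda_{-i}).$$

Multiplying by $\lambda_i/(\lambda_i+\mu)$ and summing over $i$, we obtain

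$$\operatorname{df}(\lambda,\mu)\,e_k(\lambda)\ge\sum_i\lambda_ie_{k-1}(\lambda_{-i})=k\,e_k(\lambda).$$

□

The next construction starts from a diagonal scaling of $I-\frac1d\vec1\vec1^\intercal$. Matrices of this form are studied in [1, 7]. The key point is that we need not solve for a scaling with the prescribed spectrum. If we scale by the target eigenvalues themselves, then the negative eigenvalue is exactly right, and the others can be corrected upward.

**Lemma 3.2.** *Let $\lambda\in\mathbb{R}^p_+$ and $\mu>0$. If $\operatorname{df}(\lambda,\mu)\ge k\ge1$, then $(\lambda,-\mu)$ is $k$-realizable.*

*Proof.* Order the entries so that $\lambda_1\ge\dots\ge\lambda_p$. Let $d=\operatorname{df}(\lambda,\mu)$, $D=\operatorname{diag}(\lambda)$ and $w_i=\sqrt{\lambda_i}$, and set

$$Y=D-\frac1d\,ww^\intercal.$$

If $\|x\|_0\le k$, then the Cauchy–Schwarz inequality gives $\langle w,x\rangle^2\le k\,x^\intercal Dx\le d\,x^\intercal Dx$. So $Y\in S_k^p$.

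The vector $u=(D+\mu I)^{-1}w$ satisfies $\langle w,u\rangle=d$, and so

$$Yu=Du-w=-\mu u.$$

Since $Y$ is a rank one perturbation of a PSD matrix, $-\mu$ is its only negative eigenvalue. Since $Y\preceq D$, its other eigenvalues $\nu_1\ge\dots\ge\nu_{p-1}$ satisfy $\nu_i\le\lambda_i$.

Adding a zero row and column to $Y$ shows that $(\nu_1,\dots,\nu_{p-1},0,-\mu)$ is $k$-realizable. Increasing entries gives $(\lambda_1,\dots,\lambda_p,-\mu)$. □

**Theorem 3.3.** *$K(n,k,r)\le r(k+1)$. In particular, if $k<n$, then every vector in $H_{k+1}^n$ with at most one negative entry is $k$-realizable.*

*Proof.* We may assume $r(k+1)\le n$. Consider a vector in $H^n_{r(k+1)}$ with nonnegative entries $\lambda$ and negative entries $-\mu_1,\dots,-\mu_s$, where $s\le r$. There is nothing to prove if $s=0$. Otherwise, let $\mu=\max_j\mu_j$. Raising all other negative entries to zero and applying Lemma 3.1 gives

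$$\operatorname{df}(\lambda,\mu)\ge r(k+1)-1.$$

Each term of this sum is less than $1$. We can therefore remove $s-1$ disjoint groups of terms, each with sum in $[k,k+1)$, and leave a last group with sum at least $k$.

Call the corresponding vectors $\lambda^{(1)},\dots,\lambda^{(s)}$. Since $\mu_j\le\mu$, we have $\operatorname{df}(\lambda^{(j)},\mu_j)\ge k$. By Lemma 3.2, each $(\lambda^{(j)},-\mu_j)$ is $k$-realizable, and so is their concatenation. □

### 3.2. Many Negative Eigenvalues.

When $r$ is large, we will use a random rotation, as in the classical estimates for widths of Euclidean balls [14]. To handle an arbitrary spectrum, we need the following inequalities.

**Lemma 3.4.** *Let $2\le j<n$ and $\lambda\in H^n_{j+1}$. Suppose that all entries of $\lambda$ are at most $\tau$, where $\tau\ge0$, and let $T=e_1(\lambda)$. Then*

$$\min_i\lambda_i\ge-\frac{T}{j-1},\qquad \|\lambda\|^2\le T\tau+\frac{T^2}{j}.$$

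*Proof.* By (H2), after adding a small positive multiple of $\vec1$ and passing to the limit, we may assume $e_j(\lambda)>0$. We use the identity

$$e_1(\lambda)e_j(\lambda)-(j+1)e_{j+1}(\lambda)=\sum_i\lambda_i^2\,e_{j-1}(\lambda_{-i}). \tag{3.1}$$

Apply it to $\lambda_{-i}$ with $j-1$ in place of $j$. The right side is nonnegative by (H3), so $j\,e_j(\lambda_{-i})\le(T-\lambda_i)e_{j-1}(\lambda_{-i})$. Therefore

$$0<e_j(\lambda)\le\frac{T+(j-1)\lambda_i}{j}\,e_{j-1}(\lambda_{-i}).$$

Since $e_{j-1}(\lambda_{-i})\ge0$, this proves the first inequality.

The fraction is at most $\tau+T/j$. Multiplying by $\lambda_i^2$, summing, and using (3.1) with $e_{j+1}(\lambda)\ge0$ gives $\|\lambda\|^2e_j(\lambda)\le(\tau+T/j)\,T\,e_j(\lambda)$. □

**Theorem 3.5.** *There is an absolute constant $C$ such that $K(n,k,r)\le Ck\log(en/k)$ for all $r$.*

*Proof.* Let $j=\lceil C_0k\log(en/k)\rceil$ for a large constant $C_0\ge2$. We may assume $2j+1\le n$. Let $\lambda\in H^n_{2j+1}$ have nonincreasing entries.

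By (H3), the tail $(\lambda_{j+1},\dots,\lambda_n)$ lies in $H^{n-j}_{j+1}$. Its sum $T$ is nonnegative, and hence so is $\tau=\lambda_j$. Obtain $\nu$ from $\lambda$ by lowering the first $j$ entries to $\tau$. It suffices to realize $\nu$.

Let $M=\sum_i\nu_i=j\tau+T$. Applying Lemma 3.4 to the tail gives

$$\|\nu\|^2\le j\tau^2+T\tau+\frac{T^2}{j}\le\frac{M^2}{j},\qquad \|\nu\|_\infty\le\frac{2M}{j}.$$

If $M=0$ then $\nu=0$, so assume $M>0$. For a standard Gaussian vector $g$, Bernstein's inequality [22, Theorem 2.8.2] gives an absolute constant $c>0$ with

$$\Pr\left(\Big|\sum_i\nu_ig_i^2-M\Big|\ge \frac M2\right)\le2\exp\left(-c\min\left\{\frac{M^2}{4\|\nu\|^2},\frac{M}{2\|\nu\|_\infty}\right\}\right)\le2e^{-cj/4}.$$

Let $Z$ be an $n\times k$ standard Gaussian matrix. The unit sphere of $\mathbb{R}^k$ has a $\frac14$-net with at most $9^k$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. So, except with probability $2\cdot9^ke^{-cj/4}$,

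$$\|Z^\intercal\operatorname{diag}(\nu)Z-MI\|\le M.$$

In that event, $\operatorname{diag}(\nu)$ is PSD on the column span of $Z$, which is a uniformly random $k$-dimensional subspace.

Any $k$ columns of a uniformly random orthogonal matrix $V$ also span such a subspace. For large $C_0$, we have $2\binom nk9^ke^{-cj/4}<1$. A union bound then gives a $V$ with $V^\intercal\operatorname{diag}(\nu)V\in S_k^n$. □

### 3.3. A Matching Lower Bound.

**Theorem 3.6.** *If $0<\epsilon<1$ and $n/k\ge\epsilon^{-1}(3/\epsilon)^r$, then*

$$K(n,k,r)>r\left((1-\epsilon)^3k-\epsilon^{-1}\right).$$

*Proof.* Let

$$\gamma=\frac{n}{(1-\epsilon)^2kr}>1,$$

and let $\lambda$ have $n-r$ entries equal to $1$ and $r$ entries equal to $1-\gamma$.

We first show that $\lambda$ is not $k$-realizable. A matrix with this spectrum has the form $I-\gamma UU^\intercal$, where $U\in\mathbb{R}^{n\times r}$ has orthonormal columns. The rows $u_i$ of $U$ satisfy $\sum_i\|u_i\|^2=r$. If the matrix lies in $S_k^n$, then

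$$\sum_{i\in S}\langle u_i,z\rangle^2\le\frac1\gamma\quad\text{whenever } |S|\le k \text{ and } \|z\|=1. \tag{3.2}$$

Take an $\epsilon$-net of the unit sphere of $\mathbb{R}^r$ with at most $(3/\epsilon)^r\le\epsilon n/k$ points. Assign each $i$ to a net point $z$ with $\langle u_i,z\rangle^2\ge(1-\epsilon)\|u_i\|^2$. Split the resulting classes into sets of size at most $k$, using at most $(1+\epsilon)n/k$ sets in total. Summing (3.2) over these sets gives

$$(1-\epsilon)r\le\frac{(1+\epsilon)n}{k\gamma}=(1+\epsilon)(1-\epsilon)^2r,$$

which is false.

It remains to show that $\lambda\in H_K^n$ for every positive integer $K\le r((1-\epsilon)^3k-\epsilon^{-1})$. For such $K$,

$$\gamma\left(\frac r\epsilon+\frac{K}{1-\epsilon}\right)\le n. \tag{3.3}$$

Write $\mu=\gamma-1$ and $E_j=e_j(\lambda)/\binom nj$. The polynomial $f(z)=\sum_je_j(\lambda)z^j=(1+z)^{n-r}(1-\mu z)^r$ satisfies

$$(1+z)(1-\mu z)f'(z)=(n-r\gamma-n\mu z)f(z).$$

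Comparing coefficients gives

$$(n-j)(E_j-E_{j+1})=r\gamma E_j+\mu j(E_{j-1}-E_j),$$

where the last term is absent for $j=0$.

We show by induction that $E_{j+1}\ge(1-\epsilon)E_j>0$ for $0\le j<K$. We have $E_0=1$, and for $j\ge1$ the inductive hypothesis gives $E_{j-1}-E_j\le\frac{\epsilon}{1-\epsilon}E_j$. In either case, (3.3) yields

$$(n-j)(E_j-E_{j+1})\le\epsilon E_j\left(\frac{r\gamma}{\epsilon}+\frac{\mu j}{1-\epsilon}\right)\le\epsilon(n-j)E_j.$$

Thus $E_1,\dots,E_K>0$, as required. □

**Corollary 3.7.** *There are absolute constants $c,C>0$ such that for $32\le k\le n$ and $r\ge1$,*

$$ck\min\{r,\log(en/k)\}\le K(n,k,r)\le Ck\min\{r,\log(en/k)\}.$$

*If $r$ is fixed, $k\to\infty$ and $n/k\to\infty$, then $K(n,k,r)/k\to r$.*

*Proof.* The upper bounds are Theorems 3.3 and 3.5.

If $n/k<12$, the lower bound follows from $K(n,k,r)\ge k$. Otherwise, let $r'=\min\{r,\lfloor\log_6(n/(2k))\rfloor\}\ge1$. Theorem 3.6 with $\epsilon=\frac12$ gives

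$$K(n,k,r)\ge K(n,k,r')>r'(k/8-2)\ge r'k/16.$$

The limit follows from Theorem 3.3 and from Theorem 3.6 with $\epsilon$ arbitrarily small. □

## 4. Sparse Regression, PCA and Ridge Regression

We can now prove the main result.

**Theorem 4.1.** *Let $A\in\mathbb{R}^{m\times n}$, $b\in\mathbb{R}^m$ and $1\le k<\operatorname{rank}A$. There is an orthogonal matrix $V$ with $\ell_k(AV,b)\ge\eta_{k+1}(A,b)$. Consequently,*

$$\eta_{k+1}(A,b)\le\ell_k^*(A,b)\le\eta_k(A,b).$$

*Proof.* Let $y=\|b\|^2-\eta_{k+1}(A,b)$. By Lemma 2.1(b), $\lambda(X_y)\in H^n_{k+1}$. This vector has at most one negative entry, so Theorem 3.3 gives an orthogonal $V$ with $V^\intercal X_yV\in S_k^n$. Applying Lemma 2.1(a) to $AV$,

$$\ell_k(AV,b)\ge\|b\|^2-y=\eta_{k+1}(A,b).$$

For the upper bound, a minimum is at most an average. So every orthogonal $V$ satisfies $\ell_k(AV,b)\le\eta_k(AV,b)=\eta_k(A,b)$. □

The connection with ridge regression is that the ridge solution is the negative eigenvector of a suitable $X_y$.

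**Theorem 4.2.** *Let $t>0$, and let $\rho(t)$ and $d(t)$ be as in the introduction.*

*(a) If $d(t)+1\le k\le\operatorname{rank}A$, then $\eta_k(A,b)\le\rho(t)$.*

*(b) If $1\le k\le d(t)-1$, then there is an orthogonal $V$ with $\ell_k(AV,b)\ge\rho(t)$.*

*Proof.* If $v=0$, then all of these losses equal $\|b\|^2$. Otherwise, let $u=(G+tI)^{-1}v$ be the ridge solution, and let

$$y=\langle v,u\rangle=\|b\|^2-\rho(t)>0.$$

Then $X_yu=y(Gu-v)=-yt\,u$.

Let $\sigma_1^2\ge\dots\ge\sigma_n^2$ be the eigenvalues of $G$. By interlacing, the remaining eigenvalues $\lambda=(\lambda_1,\dots,\lambda_{n-1})$ of $X_y$ satisfy $y\sigma_i^2\ge\lambda_i\ge y\sigma_{i+1}^2$. Hence

$$d(t)-1\le\operatorname{df}(\lambda,yt)\le d(t).$$

Part (b) now follows from Lemma 3.2 and Lemma 2.1(a).

If $k>d(t)+1$, then Lemma 3.1 shows that $\lambda(X_y)\notin H_k^n$. By Lemma 2.1(b), $\eta_k(A,b)<\|b\|^2-y=\rho(t)$. If $k=d(t)+1$, apply this to $t'>t$ and let $t'$ decrease to $t$. □

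When $k\ge\operatorname{rank}A$, we trivially have $\ell_k(A,b)=\ell(A,b)\le\rho(t)$. Together with the heuristic of [21], part (a) therefore finds at most $\lceil d(t)\rceil+1$ features whose loss is at most the ridge objective, for every design.

**Example 4.3.** An additive error in $k$ is small enough to identify leading constants. Let $\sigma_i^2=i^{-p}$ for $i\le n$, where $p>1$ is fixed, and let $b$ be the leading unit left singular vector. Regression on one principal component then has loss zero, and $\rho(t)=t/(1+t)$.

Let $k\to\infty$ and $n/k\to\infty$. For fixed $a>0$ and $t=(a/k)^p$,

$$\frac{d(t)}{k}\to\int_0^\infty\frac{ds}{1+(as)^p}=\frac{\pi/p}{a\sin(\pi/p)}.$$

Applying Theorem 4.2 with $a$ on either side of the value that makes this limit $1$, we obtain

$$\ell_k^*(A,b)=(1+o(1))\left(\frac{\pi/p}{\sin(\pi/p)}\right)^pk^{-p}.$$

**Remark 4.4.** The designs in Theorem 4.1 need not have columns of equal length. Replacing a column $a$ by $N$ copies of $a/\sqrt N$ changes neither $AA^\intercal$ nor $\ell_k$. So if $n$ may grow, the nonzero columns can be made as close to equal in length as we like. We do not determine the worst case over standardized designs with $n$ fixed.

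## 5. Hardness of Beating the Relaxation

In this section, we will hide a hard instance inside the design from Theorem 4.1. The added columns barely change the spectrum. They fit $b$ exactly when the instance has a sparse solution, and otherwise each of them is essentially worth no more than one original column.

### 5.1. Hiding a Linear System.

**Lemma 5.1.** *There is a polynomial time algorithm with the following input:*

- *an invertible $E\in\mathbb{Q}^{m\times m}$ and a vector $b\in\mathbb{Q}^m$;*
- *an integer $1\le k<m$ and a rational $0<\delta<1$;*
- *a system $w_0x=1$, $Ux=0$ in $p$ unknowns, where the row $w_0$ and the $q\times p$ matrix $U$ have entries in $\{0,\pm1\}$.*

*It outputs $F\in\mathbb{Q}^{m\times p}$ with $\|F\|\le\delta$ such that the following hold.*

*(a) If the system has a solution with $\|x\|_0\le s$, then $\ell_s(F,b)=0$.*

*(b) If it has no real solution with $\|x\|_0\le k$, then $\sqrt{\ell_k([E\ F],b)}\ge\sqrt{\ell_k(E,b)}-\delta$.*

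*Proof.* We first put the homogeneous equations in general position, using the rank extractor of Gabizon and Raz [12]. Let $\beta=(mq)^m+1$, and let $\Pi$ be the $m\times q$ matrix with $\Pi_{ij}=\beta^{ij}$. Let $W=\Pi U$ have rows $w_1,\dots,w_m$. We claim that

$$\ker W_{I,S}=\ker U_S\quad\text{whenever } I\subseteq[m],\ S\subseteq[p],\ |I|=|S|. \tag{5.1}$$

This is clear if $U_S=0$. Otherwise, let $U'$ consist of a maximal independent set of columns of $U_S$, say $s'$ of them, and take $I'=\{i_1<\dots<i_{s'}\}\subseteq I$. It suffices to show that $\det(\Pi_{I',[q]}U')\ne0$.

Regard $\beta$ as a variable and expand by the Cauchy–Binet formula. There is one nonzero term for each row basis $j_1<\dots<j_{s'}$ of $U'$. By the rearrangement inequality, its degree is $\sum_ai_aj_a$. The basis chosen greedily from the last row upward dominates every other basis entrywise, so exactly one term has the largest degree.

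The determinant is therefore a nonzero integer polynomial, and its coefficients are at most $s'!\,q^{s'}\le(mq)^m$ in absolute value. A positive integer root must divide the lowest nonzero coefficient. So our value of $\beta$ is not a root, and (5.1) follows.

The entries of $w_0,\dots,w_m$ are integers bounded by $h=q\beta^{mq}$. Let $\Gamma=m\cdot m!\,h^m$, and choose positive integers of polynomial bit length with

$$R\ge\|E^{-1}\|\,\|b\|,\qquad \theta\ge\max\{2R\Gamma,\ 4R\Gamma m\|E\|/\delta\}.$$

Let $g=E^{-1}b$, and let $Z$ be the $m\times p$ matrix whose $i$th row is

$$g_iw_0+\theta^iw_i.$$

Output $F=\zeta EZ$, where the rational $\zeta>0$ is small enough that $\|F\|\le\delta$. All of these numbers can be computed in polynomial time. If $x$ solves the system, then $Zx=g$, so $F(x/\zeta)=b$. This proves (a).

For (b), take a set $J$ of columns of $E$ and a set $S$ of columns of $F$, with $|J|+|S|\le k$. We may assume that $S$ is nonempty. The projection of $b$ onto the span of these columns has the form

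$$Ez,\qquad z=z'+Zx,$$

where $z'$ is supported on $J$ and $x$ is supported on $S$. Since $\|Ez\|\le\|b\|$, all entries of $z$ are at most $R$ in absolute value. The same is true of $g$.

Let $I$ consist of the $|S|$ largest indices outside $J$. Put $i_0=\min I$ and $\alpha=\max_{i\in I}|w_ix|$.

The restrictions of $w_1,\dots,w_m$ to $S$ vanish on $\ker U_S$. So does the restriction of $w_0$, since otherwise the system would have a solution supported on $S$. By (5.1), all of these restrictions lie in the row space of $W_{I,S}$. Cramer's rule then gives

$$|w_ix|\le\Gamma\alpha\qquad(0\le i\le m).$$

For $i\notin J$, we have $z_i=g_iw_0x+\theta^iw_ix$. At an index of $I$ attaining $\alpha$, this gives $\theta^{i_0}\alpha\le R+R\Gamma\alpha$. Since $\theta\ge2R\Gamma$, we conclude that $\alpha\le2R\theta^{-i_0}$.

Every $i\notin I\cup J$ is smaller than $i_0$. For such $i$,

$$|z_i|\le(R+\theta^i)\Gamma\alpha\le2\theta^{i_0-1}\Gamma\alpha\le\frac{4R\Gamma}{\theta}.$$

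Setting these entries to zero moves $Ez$ by at most $\delta$, and leaves a combination of at most $k$ columns of $E$. Hence $\|b-Ez\|\ge\sqrt{\ell_k(E,b)}-\delta$. □

### 5.2. The Computational Threshold.

We will use the following form of the hardness of set cover, due to [5] and stated in [2, Proposition 6]. For every constant $C>1$, given a $0/1$ matrix and a positive integer $s$, it is NP-hard to distinguish these two cases:

- some $s$ columns sum to $\vec1$;
- every set of columns whose supports cover all rows has size at least $Cs$.

Fix constants $a,\epsilon\in(0,1)$. For each sufficiently large $m$, fix an invertible $A\in\mathbb{Q}^{m\times m}$ and a nonzero $b\in\mathbb{Q}^m$, of total bit length polynomial in $m$. Fix also an integer $k$ with $m^a\le k\le m-2$.

We call a rational matrix $B$ with $m$ rows, and any number of columns, *admissible* if

$$(1-2^{-m})AA^\intercal\preceq BB^\intercal\preceq(1+2^{-m})AA^\intercal\qquad\text{and}\qquad\ell_{\lfloor\epsilon k\rfloor}(B,b)=0.$$

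By (2.2) and the monotonicity of $c_k$ on the PSD cone, the heuristic of [21] finds $k$ columns of any admissible matrix with loss at most $(1+O(m2^{-m}))\,\eta_k(A,b)$.

**Theorem 5.2.** *Fix any sequence $(A,b,k)$ as above. Suppose that a polynomial time algorithm, given $(B,b,k)$ with $B$ admissible, always finds $S$ with $|S|\le k$ and*

$$\ell(B_S,b)\le(1-2^{-m})\,\eta_{k+1}(A,b).$$

*Then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*Proof.* Write $\eta=\eta_{k+1}(A,b)$. Since $PAA^\intercal P$ has rank $m-1\ge k+1$, equation (2.2) shows that $\eta$ is a positive rational of polynomial bit length. Also, $\|A\|$, $\|A^{-1}\|$ and $\|b\|$ are at most $2^{\operatorname{poly}(m)}$. We can therefore choose $\delta=2^{-\operatorname{poly}(m)}\le\frac12$ with

$$3\delta\|A\|^2+\delta^2\le2^{-m}\|A^{-1}\|^{-2},\qquad \sqrt\eta-\delta(1+2\|b\|)>\sqrt{(1-2^{-m})\eta}. \tag{5.2}$$

Take $V$ from Theorem 4.1. Round $AV$ to a rational matrix $E=(I+\Delta)AV$ of polynomial bit length, with $\|\Delta\|\le\delta$. If $Ex$ is an optimal $k$-sparse fit to $b$, then $\|Ex\|\le\|b\|$, and so $\|AVx\|\le2\|b\|$. Therefore

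$$\sqrt{\ell_k(E,b)}\ge\sqrt\eta-2\delta\|b\|. \tag{5.3}$$

The data $E,b,k,\delta,\eta$ depend only on $m$, and they form the advice.

Let $C=\lceil2/\epsilon\rceil$, and consider a set cover instance of length $N$, where we may assume $s\le N$. Take $m=\lceil(CN)^{1/a}\rceil$, so that $k\ge Cs$. Form a block diagonal matrix $M$ from

$$u=\lfloor k/(Cs)\rfloor+1\le 2k/(Cs)$$

copies of the instance. In the first case, $Mx=\vec1$ has a solution with $us\le\epsilon k$ nonzero entries. In the second case, every real solution has at least $uCs>k$ nonzero entries, because its support must cover all rows.

Let $w_0$ be the first row of $M$, and obtain $U$ by subtracting $w_0$ from every row of $M$. The system $w_0x=1$, $Ux=0$ is equivalent to $Mx=\vec1$. Apply Lemma 5.1 and set $B=[E\ F]$. Then

$$\|BB^\intercal-AA^\intercal\|\le3\delta\|A\|^2+\delta^2,$$

so $B$ satisfies the spectral condition by (5.2).

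In the first case $B$ is admissible, and the algorithm returns at most $k$ columns with loss at most $(1-2^{-m})\eta$. In the second case, Lemma 5.1(b), (5.2) and (5.3) show that no such columns exist. Running the algorithm for its polynomial time bound and checking the output therefore distinguishes the two cases. □

**Remark 5.3.** Advice is used because the sequence of spectra is arbitrary. The reduction in Lemma 5.1 is itself deterministic and uniform. The hard designs have polynomially many columns, and their exact fits may use exponentially large coefficients. Theorem 5.2 therefore does not apply to algorithms that assume bounded coefficients or a restricted eigenvalue condition.
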